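\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Core}{\mathsf{Core}}
\newcommand{\Sum}{\mathsf{Sum}}

\title{Changes That Keep the Optimal Super Arm Are Not Free in Piecewise-Stationary Combinatorial Semi-Bandits}
\author{Claude}
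\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study piecewise-stationary combinatorial semi-bandits with linear rewards, and ask whether an agent must pay for changes that leave the optimal super arm in place. In multi-armed bandits it need not. We show that in semi-bandits such changes can cost as much as arbitrary ones. Suppose that the $T$ time steps contain $N$ stationary segments but only $M\le N$ phases with a fixed optimal super arm, and that the action set $\mF$ admits stationary regret $C\sqrt{\ell}$ at each horizon $\ell$. Then the minimax regret is $\widetilde{\mO}(C\sqrt{T\min\{N,M\log|\mF|\}})$. Our main result is a family of action sets on which this is tight for all $M\le N$, with phases of polynomial length. The lower bound holds even if the change-points are announced, the optimal super arm is unique, and every change within a phase only raises the means of some of its base arms. In particular, for the ordinary sum reward there is a family of $m$-element super arms on $\mathrm{poly}(T)$ base arms whose minimax regret is $\widetilde\Theta(m\sqrt T)$ with i.i.d.\ rewards, but $\widetilde\Theta(mT^{4/7})$ if the rewards may change while the optimal super arm stays fixed.
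\end{abstract}

\section{Introduction}
\label{sec:intro}

In the multi-armed bandit (MAB) problem, an agent repeatedly chooses one of $K$ arms and sees only the reward of that arm. The minimax regret over $T$ steps has order $\sqrt{KT}$ whether the rewards are i.i.d.\ or adversarial~\citep{auer02,audibert09}. In a combinatorial semi-bandit (CMAB), the agent chooses a \emph{super arm}, which is a set of base arms from a given family $\mF$, and sees the reward of each member~\citep{chen13}. If super arms have $m$ members and rewards add up, the two regimes again share a minimax rate, $\sqrt{mKT}$, in the worst case over $\mF$~\citep{audibert14,kveton15}. A particular action set can be far easier than the worst one.

Between these regimes lies the piecewise-stationary model, in which the reward distribution is constant on each of $N$ unknown segments~\citep{garivier11}. \citet{zhou20} introduced its combinatorial version. Their algorithm, \texttt{GLR-CUCB}, restarts whenever a change is detected on any base arm, and its regret grows like $\sqrt{NT}$. Later work removed the need to know $N$ for linear rewards~\citep{chen21} and restarted only groups of arms~\citep{nourani23}.

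\citet{zhou20} suspected that many of these restarts are wasted, since a small change need not affect which super arm is optimal. Their oracle benchmark restarts only when the optimal super arm changes, and a better restart rule is the first open problem they list. Behind this problem is the question of what should be counted. Is the difficulty governed by the number $N$ of segments, or by the number $M\le N$ of \emph{phases} during which one super arm stays optimal?

Earlier results fall into two groups. The first group counts phases. For MAB, regret $\widetilde{\mO}(\sqrt{MKT})$ is achievable~\citep{auer02}, even if $M$ is unknown~\citep{suk22,abbasi23,zhang26}. General bounds of this type are stated through an information ratio or a decision-estimation coefficient, and carry an entropy factor that can be as large as $\sqrt{\log|\mF|}$~\citep{min23,foster22}. The second group starts from an algorithm with stationary regret $C\sqrt T$ and keeps its coefficient $C$, but counts all segments. It gives $\widetilde{\mO}(C\sqrt{NT})$ for optimistic algorithms~\citep{wei21} or for well-separated change-points~\citep{gerogiannis25}. If changes that keep the optimum were free, one could have both features, namely regret $\widetilde{\mO}(C\sqrt{MT})$, as in MAB. We show that this is impossible, and we determine what replaces it.

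Our contributions are as follows.
\begin{itemize}
\item \emph{Main result.} We construct action sets with linear rewards whose minimax regret is, up to logarithmic factors,
\[
\sqrt{\min\{N,\,M\log|\mF|\}}\ \times\ (\text{stationary minimax regret})
\]
for all $M\le N$ (Corollary~\ref{cor:rate}). For $N$ up to nearly $\log|\mF|$, a promise that the optimal super arm \emph{never} changes is therefore worth only logarithmic factors. In one version the base arms are independent Bernoulli variables, and each change slightly improves two base arms of the unique optimal super arm.
\item The result holds for the ordinary sum reward, for phase lengths up to almost $K^2$. It gives a semi-bandit on which an oblivious adversary is polynomially harder than i.i.d.\ rewards, with minimax rates $mT^{4/7}$ and $m\sqrt T$ (Corollary~\ref{cor:sep}). The ratio is $\widetilde\Theta(\sqrt{\log|\mF|})$, so the entropy factor above reflects a real cost in semi-bandits.
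\item No action set is worse. Regret $\widetilde{\mO}(C\sqrt{T\min\{N,M\log|\mF|\}})$ is achievable for every linear reward, with no condition on gaps or segment lengths (Theorem~\ref{thm:general}). This bound is assembled from known techniques. We prove it to show that the main result is the strongest possible.
\end{itemize}

Section~\ref{sec:pf} gives the model and the action sets, and Section~\ref{sec:alg} gives the algorithms. Sections~\ref{sec:ub} and~\ref{sec:lb} contain the upper and lower bounds, and Section~\ref{sec:concl} concludes. Complete proofs are in the appendices.

\section{Problem Formulation and Background}
\label{sec:pf}

Section~\ref{sec:model} defines the model and the two ways of counting changes. Section~\ref{sec:layered} defines the action sets used in the main result.

\subsection{Piecewise-Stationary Combinatorial Semi-Bandits}
\label{sec:model}

A \emph{problem} consists of a set $\mK$ of $K$ base arms, a family $\mF\subseteq2^{\mK}$ of super arms, and a known linear reward
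\[
r_\mu(S)=\sum_{k\in S}c_{S,k}\,\mu_k,\qquad c_{S,k}\ge0 .
\]
Its \emph{scale} is $B=\max_S\sum_{k\in S}c_{S,k}>0$. The \emph{sum reward} has all $c_{S,k}=1$. Linear rewards satisfy the monotonicity and Lipschitz assumptions of \citet{zhou20}.

An \emph{environment} is a fixed sequence $f_1,\dots,f_T$ of distributions on $[0,1]^K$, with means $\mu_1,\dots,\mu_T$. The vectors $X_t\sim f_t$ are independent over time, and the coordinates of one vector may be dependent. At step $t$ the agent chooses $S_t\in\mF$, observes $(X_{t,k})_{k\in S_t}$, and receives $r_{X_t}(S_t)\in[0,B]$. Write $\opt(\mu)=\max_Sr_\mu(S)$, and call $\opt(\mu)-r_\mu(S)$ the \emph{gap} of $S$. The regret is
\[
\mR(T)=\E\sum_{t=1}^T\big(\opt(\mu_t)-r_{\mu_t}(S_t)\big).
\]

\begin{definition}[Minimax regret]
Let $1\le M\le N\le T$. An environment has \emph{type} $(N,M)$ if the horizon can be cut into at most $N$ intervals, called \emph{segments}, on which $f_t$ is constant, and also into at most $M$ intervals, called \emph{phases}, on each of which one super arm is optimal throughout. We write $\mR^*(T,N,M)$ for the minimax regret over environments of this type. The policy may depend on $T$, $N$ and $M$.
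\end{definition}

Thus $\mR^*(T,1,1)$ is the stationary minimax regret, and $\mR^*(T,N,N)$ is the usual piecewise-stationary one. In $\mR^*(T,N,1)$ the distribution changes but the optimum does not.

\begin{definition}[Stationary coefficient]
A problem is \emph{$(C,L)$-learnable} if $C\ge B$ and, for each positive integer $\ell\le L$, some policy $\pi_\ell$ has regret at most $C\sqrt\ell$ over $\ell$ steps in every stationary environment.
\end{definition}

We write $[n]=\{1,\dots,n\}$. The symbols $\widetilde{\mO}$ and $\widetilde\Theta$ hide fixed powers of $\log(KT)$. They do not hide $\log|\mF|$.

\subsection{The Layered Action Set}
\label{sec:layered}

Fix an integer $J\ge2$ and a power of two $\beta\ge1$. Let $\sigma$ be the least power of two exceeding $10\log_2J$, so that $\sigma\le20\log_2J$. Put
\[
w=J^2,\qquad b=2\sigma\beta,\qquad\rho=\log_2b .
\]
The base arms are the triples $(j,i,x)\in[J]\times[w]\times\F_2^\rho$. We call $j$ the \emph{layer}, $(j,i)$ the \emph{block}, and $x$ the \emph{position}. There are $K=J^3b$ base arms. Each block carries labels $v_1(j,i),\dots,v_\sigma(j,i)\in\F_2^\rho$, fixed once and for all by the next lemma.

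\begin{lemma}
\label{lem:labels}
The labels can be chosen so that the following holds. For any $2\rho$ distinct layers $j_1,\dots,j_{2\rho}$ and any $i_e\ne i'_e$ in $[w]$, $e\in[2\rho]$, there is an $s\in[\sigma]$ for which the vectors $v_s(j_e,i_e)-v_s(j_e,i'_e)$ span $\F_2^\rho$.
\end{lemma}

A super arm is indexed by $a\in[w]^J$, which selects one block in each layer. Define
\[
h_{s,j}(a)=\sum_{j'<j}v_s(j',a_{j'}).
\]
Let $\Pi_j(a)$ be the set $\{h_{s,j}(a):s\in[\sigma]\}$, padded to exactly $\sigma$ elements with the lexicographically first unused positions. It depends only on the prefix $a_{<j}=(a_1,\dots,a_{j-1})$. Put
\[
S(a)=\underbrace{\{(j,a_j,x):j\in[J],\,x\in\F_2^\rho\}}_{\text{core}}\ \cup\ \underbrace{\{(j,i,x):j\in[J],\,i\ne a_j,\,x\in\Pi_j(a)\}}_{\text{probes}},
\]
and $\mF=\{S(a):a\in[w]^J\}$. So a super arm contains the selected blocks, together with a few arms of every other block, at positions determined by the earlier layers. All super arms have size $m=J(b+(w-1)\sigma)$, and $\log|\mF|=2J\log J$.

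\begin{definition}[Layered problems]
\label{def:problems}
\leavevmode
\begin{enumerate}
\item $\Core(J)$ has $\beta=1$, with weight $c_{S,k}=1$ on the core and $c_{S,k}=0$ on the probes. Here $B=Jb$ and $K=2\sigma J^3$.
\item $\Sum(J,L)$, defined for $L\ge J^7$, has the sum reward, and $\beta$ is the least power of two with $\beta\ge w\sqrt L$. Here $\beta\ge2\sigma$, $Jb\le B=m\le2Jb$, and $K\le4\sigma J^5\sqrt L$.
\end{enumerate}
\end{definition}

\begin{remark}
Each layer is a $w$-armed bandit. While a few early layers are undecided, the agent can randomize among their plausible blocks at little cost. This moves the probes and reveals all later layers. Once the early layers have clear winners, moving the probes is expensive. Any one layer can therefore be hard, but only a few layers can be hard at the same time. A changing environment can make them hard one after another.
\end{remark}

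\section{The \texttt{Front-Elim} and \texttt{Scout-Track} Algorithms}
\label{sec:alg}

\texttt{Front-Elim} (Algorithm~\ref{alg:front}) is designed for the layered problems in a stationary environment with mean $\mu$. It runs successive elimination~\citep{evendar06} in each layer, on the block means $\theta_{j,i}=b^{-1}\sum_x\mu_{(j,i,x)}$. Layer $j$ keeps a set $A_j$ of active blocks and is \emph{open} if $|A_j|\ge2$. The first $2\rho$ open layers, or all of them if there are fewer, form the \emph{front}. The other open layers form the \emph{rear}. We write $n_{j,i}$ and $\hat\theta_{j,i}$ for the number and the average of the samples recorded for a block. A block without samples has an infinite confidence interval.

\begin{algorithm}[ht]
\caption{\texttt{Front-Elim}}
\label{alg:front}
\begin{algorithmic}[1]
\REQUIRE horizon $\ell$; stop as soon as $\ell$ steps have been played.
\STATE $\Lambda\leftarrow\log(J^3\ell)$, and $A_j\leftarrow[w]$ for all $j$.
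\FOR{$u=1,2,\dots$}
\STATE For each $j$, let $a_j$ be a block of $A_j$ with the fewest samples.
\STATE Play $S(a)$. For each $j$, record the average reward of block $(j,a_j)$ as one sample.
\IF{the rear is empty}
\STATE Play $S(a)$ again.
\ELSE
\STATE Select two active blocks in each front layer, and take $s$ from Lemma~\ref{lem:labels} for them.
\STATE Form $a'$ from $a$ by setting each front coordinate to one of its two selected blocks, using independent fair coins.
\STATE Play $S(a')$. For each rear layer $j$ and each $i\in A_j$, record the reward of arm $(j,i,h_{s,j}(a'))$ as one sample of block $(j,i)$.
\ENDIF
\STATE Remove from each $A_j$ every $i$ with $\hat\theta_{j,i}+\sqrt{\Lambda/n_{j,i}}<\max_{i'\in A_j}\big(\hat\theta_{j,i'}-\sqrt{\Lambda/n_{j,i'}}\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\texttt{Scout-Track} (Algorithm~\ref{alg:scout}) turns the stationary policies $\pi_\ell$ of any $(C,T/N)$-learnable problem into a policy for $N\le T/2$ unknown segments. Rescale the rewards so that $B=1$, and put
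\[
n=\lfloor T/2\rfloor,\quad\lambda=\lfloor\log_4(n/N)\rfloor,\quad q=\lceil\log_2T\rceil,\quad Z=q(\lambda+1),\quad\eta=\sqrt{N/T}.
\]
\emph{Pair} $u\in[n]$ consists of steps $2u-1$ and $2u$. It has \emph{level} $d\in\{0,\dots,\lambda\}$ if $u$ is an odd multiple of $2^{\lambda-d}$. Multiples of $2^{\lambda+1}$ have no level. The $z$th \emph{window} of level $d$ consists of the pairs in $((z-1)W_d,zW_d]$, where $W_d=2^{\lambda+d+1}$. It contains exactly $4^d$ pairs of level $d$.

Each window of level $d$ has its own \emph{scout}, a fresh copy of $\pi_{4^d}$ that sees only its own observations. The scouts write super arms into $Z$ \emph{slots}, $q$ for each level. On odd steps, the algorithm tracks the best slot by exponential weights with fixed share~\citep{herbster98,auer02}.

\begin{algorithm}[ht]
\caption{\texttt{Scout-Track}}
\label{alg:scout}
\begin{algorithmic}[1]
\REQUIRE $T$, $N$, $C$, and the policies $\pi_1,\pi_4,\dots,\pi_{4^\lambda}$.
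\STATE Fill the slots with arbitrary super arms, and let $p_1$ be uniform on the slots.
\FOR{$u=1,\dots,n$}
\STATE Draw $y_u\sim p_u$, play the super arm in slot $y_u$, and receive $Y_u$.
\STATE $\hat z_u(y)\leftarrow(1-Y_u)\ind\{y=y_u\}/p_u(y)$ for each slot $y$.
\STATE $p_{u+1}(y)\leftarrow(1-\frac1T)\,p_u(y)e^{-\eta\hat z_u(y)}\big/\sum_{y'}p_u(y')e^{-\eta\hat z_u(y')}+\frac1{ZT}$.
\IF{$u$ has a level $d$ and the current scout of level $d$ has not been dismissed}
\STATE Let that scout play one step, and receive $Y'_u$.
\STATE Dismiss it if the sum of $Y_{u'}-Y'_{u'}$ over its pairs $u'\le u$ exceeds $10C2^d$.
\ELSE
\STATE Play the super arm in slot $y_u$ again.
\ENDIF
\STATE For each $d$ with $u=zW_d$ for an integer $z$, overwrite slot $(d,z\bmod q)$ with the super arm played at a uniformly random step of that window's scout.
\ENDFOR
\STATE If $T$ is odd, play any super arm at the last step.
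\end{algorithmic}
\end{algorithm}

\begin{remark}
Running copies of a stationary algorithm at many scales is the idea behind \texttt{MASTER}~\citep{wei21}. Algorithm~\ref{alg:scout} needs $N$, unlike \texttt{MASTER}. In return it uses only an expected regret bound for $\pi_\ell$, and no optimistic value estimates.
\end{remark}

\section{Regret Upper Bound}
\label{sec:ub}

We first show that the layered problems are easy when nothing changes. Relative to the reward scale $B$, their regret depends only logarithmically on the size of the problem.

\begin{theorem}
\label{thm:stationary}
The problem $\Core(J)$, for every $L\ge1$, and the problem $\Sum(J,L)$ are $(C,L)$-learnable by \texttt{Front-Elim}, with
\[
C=40\,B\log_2K\,\sqrt{\log(KL)} .
\]
\end{theorem}

The next theorem holds for every action set and every linear reward.

\begin{theorem}
\label{thm:general}
There is a universal constant $c$ such that, for $T\ge2$, every $(C,T/M)$-learnable problem satisfies
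\[
\mR^*(T,N,M)\le c\,C\min\Big\{\underbrace{\sqrt{NT}\,\log^3T}_{(a)},\ \underbrace{\sqrt{MT\log(e|\mF|T)}\,\log T}_{(b)}\Big\}.
\]
\end{theorem}

Term (a) is the cost of learning again in every segment, and \texttt{Scout-Track} attains it. Term (b) is the cost of acquiring all the information needed to name the optimal super arms. We obtain it from the minimax theorem, without an efficient algorithm.

\begin{corollary}
\label{cor:upper}
For $\Core(J)$, and for $\Sum(J,L)$ with $T/M\le L$,
\[
\mR^*(T,N,M)=\widetilde{\mO}\big(B\sqrt{T\min\{N,MJ\}}\big).
\]
\end{corollary}

\begin{remark}
If $|\mF|$ is polynomial in $K$, term (b) gives regret $\widetilde{\mO}(C\sqrt{MT})$. Changes that keep the optimum then cost only logarithmic factors, as in MAB. A polynomial penalty needs $\log|\mF|$ to be polynomially large.
\end{remark}

The proofs are in Appendices~\ref{app:stationary} and~\ref{app:general}. They rest on three lemmas. The first says that rear layers effectively have full information.

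\begin{lemma}
\label{lem:samples}
Run \texttt{Front-Elim} in a stationary environment.
\begin{enumerate}
\item Whether a step records a sample of block $(j,i)$ is determined by the earlier steps. Given those steps, the sample lies in $[0,1]$ and has mean $\theta_{j,i}$.
\item At the start of iteration $u$, every active block has at least $\lfloor(u-1)/w\rfloor$ samples. An active block of a rear layer has at least $u-1$.
\end{enumerate}
\end{lemma}

At most $2\rho$ layers thus learn at the bandit rate $\sqrt{w/u}$, and the other open layers learn at the rate $\sqrt{1/u}$. The choice $w=J^2$ balances the two contributions. The second lemma gives term (a).

\begin{lemma}
\label{lem:window}
Let $B=1$, and suppose that a window of level $d$ lies within one segment. Given the history before it, with probability at least $5/8$ the super arm stored at its end has gap at most $8C2^{-d}$ in that segment.
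\end{lemma}

The third lemma gives term (b). It is a form of the relation between stationary regret and the decision-estimation coefficient~\citep{foster21}. For a distribution $P$ on $\{0,1\}^K$, let $P_S$ be its marginal on $S$, and let $r_P$ and $\opt(P)$ refer to its mean.

\begin{lemma}
\label{lem:info}
Let $B=1$, let $\lambda\ge0$ be an integer, and let the problem be $(C,4^\lambda)$-learnable. For every distribution $Q$ on $\{0,1\}^K$ there is a distribution $p$ on $\mF$ such that, for all distributions $P$ on $\{0,1\}^K$,
\[
\opt(P)-\E_{S\sim p}\,r_Q(S)\le(\lambda+33)\,C2^{-\lambda}+2048\,C2^\lambda\,\E_{S\sim p}\KL(P_S\|Q_S).
\]
\end{lemma}

\section{Regret Lower Bound}
\label{sec:lb}

The $\Omega(\sqrt{NKT})$ bound of \citet{zhou20} moves the optimal arm at every change-point. We obtain the same growth in $N$ without moving the optimal super arm.

\begin{theorem}
\label{thm:lower}
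Consider $\Core(J)$ or $\Sum(J,L)$. Let $1\le M\le N\le T$ and $T\ge MJ^7$. For every policy there is an environment of type $(N,M)$ with
\[
\mR(T)\ge\frac{B}{600\,\sigma}\sqrt{T\min\{N,MJ\}} .
\]
The environment has the following further properties.
\begin{enumerate}
\item The boundaries of its segments and phases depend only on $T$, $N$, $M$ and $J$, so the policy may know them.
\item In each phase, one super arm is the unique optimum at every step.
\item Each change within a phase only raises the means of $2\beta$ base arms of that super arm, each by at most $\sqrt{MJ^7/T}$.
\item All base arms are Bernoulli. In $\Core(J)$ they are independent, and $2\beta=2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(Sketch) In each phase, draw a target $a^*$ uniformly at random and reveal it one layer per segment. In segment $j$, the blocks $a^*_1,\dots,a^*_{j-1}$ have a clear advantage. Block $a_j^*$ has a much smaller advantage, placed away from the positions $\Pi_j(a^*)$. The later layers are essentially tied, so $S(a^*)$ is optimal throughout.

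An agent that follows the prefix $a^*_{<j}$ learns nothing from its probes and faces a $w$-armed bandit. An agent that leaves the prefix often enough to benefit from its probes pays as much for doing so. A segment of length $\tau$ therefore costs order $\beta\sqrt{w\tau}$, which is order $B\sqrt\tau/\sigma$.

The full proof is in Appendix~\ref{app:lower}.
\end{proof}

Revealing a comparator in stages goes back to the mistake-tree lower bounds of \citet{littlestone88} and \citet{bendavid09}. The testing argument within a stage follows \citet{auer02}, with costly informative actions treated as in \citet{alon15}. The new ingredient is the action set, on which each stage is as hard as the entire stationary problem.

Theorem~\ref{thm:lower} and Corollary~\ref{cor:upper} together give the main result.

\begin{corollary}
\label{cor:rate}
For $\Core(J)$ with $T/M\ge J^7$, and for $\Sum(J,L)$ with $J^7\le T/M\le L$,
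\[
\mR^*(T,N,M)=\widetilde\Theta\Big(B\sqrt{T\min\{N,\,M\log|\mF|\}}\Big).
\]
In particular, if these conditions hold with $M=1$, then for every $N\le J$,
\[
\mR^*(T,N,1)=\widetilde\Theta\big(\sqrt N\,\mR^*(T,1,1)\big)=\widetilde\Theta\big(\mR^*(T,N,N)\big).
\]
\end{corollary}

The last equality uses $\mR^*(T,N,1)\le\mR^*(T,N,N)$ and Corollary~\ref{cor:upper}. The range of $N$ is polynomial in the number of base arms: for $\Core(J)$ we have $J=\widetilde\Theta(K^{1/3})$.

\begin{remark}
Suppose that an agent is told the change-points and restarts \texttt{Front-Elim} at each of them. By the Cauchy--Schwarz inequality its regret is at most $C\sqrt{NT}$. For $N\le J$, Theorem~\ref{thm:lower} shows that this agent is minimax optimal up to logarithms, even over environments whose optimum never moves. No restart rule, and no other policy, can make such changes free on all action sets.
\end{remark}

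\begin{corollary}
\label{cor:sep}
For every $T\ge128$ there is a problem with the sum reward, $K=\mO(T^{17/14}\log T)$ base arms, and super arms of a common size $m$, such that
\[
\mR^*(T,1,1)=\widetilde\Theta(m\sqrt T),\qquad\mR^*(T,T,1)=\widetilde\Theta(mT^{4/7}).
\]
Its minimax regret to the best fixed super arm against an oblivious adversary is also $\widetilde\Theta(mT^{4/7})$.
\end{corollary}

\begin{proof}
Apply Corollary~\ref{cor:rate} to $\Sum(\lfloor T^{1/7}\rfloor,T)$. An environment with $M=1$ is a randomized oblivious adversary, and its $\mR(T)$ is at most the expected regret to the best fixed super arm in hindsight. This gives the adversarial lower bound. The upper bound follows from Appendix~\ref{app:termb}, which treats arbitrary reward sequences.
\end{proof}

\begin{remark}
The separation does not need more base arms than time steps. For a small fixed $\delta>0$, the problem $\Sum(\lfloor T^\delta\rfloor,T)$ has $K=\widetilde{\mO}(T^{1/2+5\delta})$, and the two minimax rates differ by $\widetilde\Theta(T^{\delta/2})$. It does need partial feedback. With full information, regret $\mO(m\sqrt{T\log K})$ is achievable against any adversary~\citep{koolen10,audibert14}.
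\end{remark}

\section{Conclusion and Future Work}
\label{sec:concl}

Measured against the stationary regret of the action set at hand, the effective number of changes in a linear semi-bandit is at most $\min\{N,M\log|\mF|\}$ up to logarithms, and some action sets attain this value. Unlike in MAB, changes that only strengthen the optimal super arm can cost as much as changes that replace it.

Our action sets are built for this purpose, and it would be useful to identify the structural condition that rules out their behavior. For $\Core(J)$ the result holds at all large horizons. For the sum reward we prove it only for phase lengths up to almost $K^2$, because beyond that the rewards of the probes are no longer negligible. We do not know whether a polynomial penalty can persist for the sum reward on a fixed action set as $T/M\to\infty$, or whether the exponent $4/7$ can be increased.

\newpage
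\appendix
\begin{center}\textbf{\Large Appendices}\end{center}

\section{Detailed Proof of Theorem~\ref{thm:stationary}}
\label{app:stationary}

\subsection{Proof of Lemma~\ref{lem:labels}}
\begin{proof}
The labels play the role of a rank extractor~\citep{gabizon08}, and the usual counting argument produces them. Draw all labels independently and uniformly. Fix the layers, the pairs of blocks, and $s$. The $2\rho$ differences are independent and uniform. They fail to span only if they all lie in one of the fewer than $2^\rho$ linear hyperplanes, which has probability less than $2^\rho2^{-2\rho}$. All $\sigma$ values of $s$ therefore fail with probability less than $2^{-\rho\sigma}<J^{-10\rho}$. There are at most $(Jw^2)^{2\rho}=J^{10\rho}$ choices of layers and pairs, so a union bound completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:samples}}
\begin{proof}
The vector $a$, the active sets, the front and the rear are determined by the past. This proves the first claim for the samples in line~4. Consider line~9 and a rear layer $j$. The front has exactly $2\rho$ layers, and all of them precede $j$. If $\xi_1,\dots,\xi_{2\rho}\in\{0,1\}$ are the coins, then
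\[
h_{s,j}(a')=h^0+\sum_{e=1}^{2\rho}\xi_e\big(v_s(j_e,i_e)-v_s(j_e,i_e')\big),
\]
where $h^0$ is determined by the past. The differences span $\F_2^\rho$, so this position is uniform. It is independent of the current reward vector. Hence the sample has conditional mean $\theta_{j,i}$.

For the second claim, the least sample count among the active blocks of a layer never decreases. It rises at least once in any $w$ consecutive iterations, because each iteration samples a block with the least count. Finally, a layer that closes never reopens. A layer in the rear at iteration $u$ was therefore in the rear at all earlier iterations, and each of its active blocks received a sample in each of them.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stationary}}
\begin{proof}
First consider the reward of the core, $b\sum_j\theta_{j,a_j}$, for an arbitrary $\beta$. By Lemma~\ref{lem:samples} and the Azuma--Hoeffding inequality, the probability that a block receives $n$ samples and their average differs from $\theta_{j,i}$ by more than $\sqrt{\Lambda/n}$ is at most $2e^{-2\Lambda}$. There are $J^3$ blocks and $n\le\ell$. So all confidence intervals are valid except with probability $2J^3\ell e^{-2\Lambda}\le1/\ell$. The exceptional event contributes at most $Jb$ to the regret.

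Suppose that the intervals are valid. Then a best block of each layer is never removed, and closed layers incur no regret. If all active blocks of layer $j$ have at least $n\ge0$ samples at the start of an iteration, the last test gives
\[
\max_{i'}\theta_{j,i'}-\theta_{j,i}\le\min\{1,4\sqrt{\Lambda/n}\}\le4\sqrt{2\Lambda/(n+1)}\qquad(i\in A_j).
\]
In iteration $u$, Lemma~\ref{lem:samples} lets us take $n+1\ge u/w$ in the front and $n+1\ge u$ in the rear. Both steps of the iteration select only active blocks. Step $t$ belongs to an iteration $u\ge t/2$, so its gap is at most
\[
b\Big(2\rho\cdot4\sqrt{2\Lambda w/u}+J\cdot4\sqrt{2\Lambda/u}\Big)\le8Jb(2\rho+1)\sqrt{\Lambda/t}.
\]
Summing over $t$, the regret for the core reward is at most $16Jb(2\rho+1)\sqrt{\Lambda\ell}+Jb$.

In $\Sum(J,L)$ the probes add an amount in $[0,Jw\sigma]$ to the mean reward of each super arm. For $\ell\le L$ this increases the regret by at most $Jw\sigma\ell\le Jb\sqrt\ell$. In both problems the regret is therefore at most $17(2\rho+1)Jb\sqrt{\Lambda\ell}$. The theorem follows from $Jb\le B$, $5\le\rho\le\log_2K$ and $\Lambda\le\log(KL)$.
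\end{proof}

\section{Detailed Proof of Theorem~\ref{thm:general}}
\label{app:general}

Throughout this appendix we rescale so that $B=1$, and hence $C\ge1$.

\subsection{Proof of Lemma~\ref{lem:window}}
\begin{proof}
Condition on the history before the window, and let $\mu$ be the mean in the segment. For the analysis, let the scout run on the vectors $X_{2u}$ at all $4^d$ pairs of level $d$, even after its dismissal. Denote its super arms by $S'_u$ and its rewards by $Y'_u$. These vectors are i.i.d., so the sum $G\ge0$ of its gaps has $\E G\le C2^d$. Since $r_\mu(S_{2u-1})\le\opt(\mu)$,
\[
Y_u-Y'_u\le\big(\opt(\mu)-r_\mu(S'_u)\big)+\zeta_u,\qquad\zeta_u=\big(Y_u-r_\mu(S_{2u-1})\big)-\big(Y'_u-r_\mu(S'_u)\big).
\]
The $\zeta_u$ are martingale differences with conditional variance at most $1/2$. Each of the following events has probability at most $1/8$:
\begin{itemize}
\item $G>8C2^d$, by Markov's inequality;
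\item some partial sum of the $\zeta_u$ exceeds $2\cdot2^d$, by Kolmogorov's maximal inequality;
\item a uniformly random one of the $4^d$ steps has gap above $8C2^{-d}$, by Markov's inequality.
\end{itemize}
Outside the first two events the scout is never dismissed. Outside all three, the stored super arm has the required gap.
\end{proof}

\subsection{Proof of Term (a)}
\begin{proof}
If $N>T/2$, the bound $\mR(T)\le T$ suffices. Otherwise run \texttt{Scout-Track}. Its scouts exist because $4^\lambda\le T/N\le T/M$. We use repeatedly that
\begin{equation}
\label{eq:scales}
N2^\lambda\le\sqrt{nN},\qquad n2^{-\lambda}\le2\sqrt{nN}.
\end{equation}
Let $\mR_1$ and $\mR_2$ be the expected regret on the first and second steps of the pairs. Then $\mR(T)\le\mR_1+\mR_2+1$. At most $N$ pairs straddle two segments.

\emph{Step 1: the second steps.} For a pair within a segment, the expected gap of the second step minus that of the first equals $\E[(Y_u-Y'_u)\ind\{\text{a scout plays}\}]$. For a straddling pair the two quantities differ by at most $2$. By the dismissal rule, the sum of $Y_u-Y'_u$ over the steps of one scout of level $d$ is always at most $10C2^d+1\le11C2^d$. There are at most $n/W_d+1$ such scouts. By~\eqref{eq:scales},
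\begin{equation}
\label{eq:second}
\mR_2\le\mR_1+2N+11C\sum_{d=0}^\lambda\Big(\frac n{W_d}+1\Big)2^d\le\mR_1+2N+11C(\lambda+3)\sqrt{nN}.
\end{equation}

\emph{Step 2: tracking a slot.} We use $e^{-x}\le1-x+x^2/2$ for $x\ge0$, together with $\log(1+x)\le x$ and $\log(1-1/T)\ge-2/T$. For every slot $y$ they give
\[
\log\frac{p_{u+1}(y)}{p_u(y)}\ge-\frac2T+\eta\big(\langle p_u,\hat z_u\rangle-\hat z_u(y)\big)-\frac{\eta^2}2\langle p_u,\hat z_u^2\rangle .
\]
Given the past, $\hat z_u(y)$ is an unbiased estimate of one minus the mean reward of slot $y$, and $\langle p_u,\hat z_u^2\rangle$ has mean at most $Z$. Also $p_u(y)\ge1/(ZT)$. Let $I$ be a deterministic interval of pairs, and let $y$ be determined by the history before $I$. Summing over $I$ shows that the expected regret of the first steps in $I$, relative to slot $y$, is at most
\begin{equation}
\label{eq:track}
\frac{1+\log(ZT)}\eta+\frac{\eta Z|I|}2 .
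\end{equation}

\emph{Step 3: the first steps.} Fix a segment containing $n'$ whole pairs, and give these pairs the ages $1,\dots,n'$. Those of age at most $(q+1)W_0$ cost at most $(q+1)2^{\lambda+1}$. Assign to each remaining pair a \emph{rank}, namely the largest $d\le\lambda$ such that its age exceeds $(q+1)W_d$. Cut the pairs of rank $d$ into \emph{pieces} at the boundaries of the windows of level $d$. The pieces are deterministic intervals.

Consider a piece of rank $d$. The $q$ windows of level $d$ before the one containing it lie within the segment, and they write to distinct slots. By Lemma~\ref{lem:window}, with probability at least $1-(3/8)^q\ge1-1/T$, one of these slots has gap at most $8C2^{-d}$. These slots do not change during the piece. Apply~\eqref{eq:track} with $y$ the best of them. Its expected gap is at most $8C2^{-d}+1/T$.

For $d<\lambda$ there are at most $(q+1)W_d$ pairs of rank $d$. They form at most $q+2$ pieces, and their terms $8C2^{-d}$ sum to at most $16(q+1)C2^\lambda$. The pairs of rank $\lambda$ form at most $2+n'/W_\lambda$ pieces. Since $n/W_\lambda\le2N$, all segments together have at most $N(\lambda(q+2)+4)$ pieces. Therefore
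\begin{align*}
\mR_1\le{}&N+1+N(q+1)2^{\lambda+1}+16N\lambda(q+1)C2^\lambda+8Cn2^{-\lambda}\\
&+N\big(\lambda(q+2)+4\big)\frac{1+\log(ZT)}\eta+\frac{\eta Zn}2 .
\end{align*}
By~\eqref{eq:scales} and $\lambda,q=\mO(\log T)$, this is $\mO(C\sqrt{NT}\log^3T)$. Combining it with~\eqref{eq:second} proves term (a).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}
\begin{proof}
Let $p^{(d)}$ be the law of the super arm at a uniformly random step of $\pi_{4^d}$, run on i.i.d.\ rewards from $Q$. Put
\[
p=\sum_{d=0}^\lambda\alpha_dp^{(d)},\qquad\alpha_d=\frac{2^d}{2^{\lambda+1}-1}\in[2^{d-\lambda-1},2^{d-\lambda}].
\]
The regret guarantees give $\opt(Q)-\E_p\,r_Q(S)\le\sum_d\alpha_dC2^{-d}\le(\lambda+1)C2^{-\lambda}$. It remains to bound $\Delta=\opt(P)-\opt(Q)\le1$.

We are done if $\Delta\le32C2^{-\lambda}$. Otherwise there is a $d\in[\lambda]$ with $32C2^{-d}<\Delta\le64C2^{-d}$. Run $\pi_{4^d}$, and let $\Prob$ and $\mathbb Q$ be the laws of the run under $P$ and $Q$. Let $\bar Y$ be its average realized reward. Under either law, the expected distance of $\bar Y$ from the corresponding optimal value is at most $C2^{-d}+2^{-d}/2<\Delta/16$. The first term bounds the average gap, and the second bounds the martingale noise. By Markov's inequality, the event $E=\{\bar Y<\opt(Q)+\Delta/2\}$ has $\Prob(E)\le1/8$ and $\mathbb Q(E)\ge7/8$.

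Let $D=\sum_{t\le4^d}\KL(P_{S_t}\|Q_{S_t})$. Stop the transcript just before any observation that would take the running value of this sum above $1/8$. By the chain rule, the divergence of the stopped transcript under $\Prob$ from that under $\mathbb Q$ is at most $1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. The event $E\cap\{D\le1/8\}$ is determined by the stopped transcript, so its $\mathbb Q$-probability is at most $3/8$. Hence $\mathbb Q(D>1/8)\ge1/2$ and $\E_{\mathbb Q}D\ge1/16$. It follows that
\[
\E_{S\sim p}\KL(P_S\|Q_S)\ge\alpha_d4^{-d}\,\E_{\mathbb Q}D\ge\frac{2^{-d-\lambda}}{32}\ge\frac{\Delta}{2048\,C2^\lambda}.\qedhere
\]
\end{proof}

\subsection{Proof of Term (b)}
\label{app:termb}
\begin{proof}
We use the information argument of \citet{russo16}, with minimax duality as in \citet{bubeck15} and a changing comparator as in \citet{min23}. Put $H=M\log(e|\mF|T)$. If $H>T$, the bound $\mR(T)\le T$ suffices. Otherwise let $\lambda=\lfloor\log_4(T/H)\rfloor$, so that $4^\lambda\le T/M$.

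Consider the following finite game. The agent picks a deterministic policy. The opponent picks $X_1,\dots,X_T\in\{0,1\}^K$ and a sequence $U\in\mF^T$ with at most $M$ constant pieces. The agent pays $\sum_t(r_{X_t}(U_t)-r_{X_t}(S_t))$. There are at most $(|\mF|T)^M\le e^H$ choices of $U$.

Fix a mixed strategy of the opponent. At step $t$, let $Q$ be the law of $X_t$ given the observed history, and let $P^U$ be its law given the history and $U$. Draw $S_t$ from the distribution $p$ that Lemma~\ref{lem:info} provides for $Q$, using fresh randomness. By linearity of the reward, the expected payment at step $t$ is at most
\[
\E\big[\opt(P^U)-\E_{S\sim p}\,r_Q(S)\big]\le(\lambda+33)C2^{-\lambda}+2048\,C2^\lambda I_t,\qquad I_t=\E\,\E_{S\sim p}\KL(P^U_S\|Q_S).
\]
Given the history, $S_t$ is independent of $(U,X_t)$. So $I_t$ is the conditional mutual information between $U$ and the action and observation at step $t$. By the chain rule, $\sum_tI_t\le H$. The total expected payment is thus at most
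\[
(\lambda+33)C2^{-\lambda}T+2048\,C2^\lambda H=\mO(C\sqrt{TH}\log T).
\]
By von Neumann's minimax theorem, one randomized policy meets this bound for every binary reward sequence and every $U$.

For rewards in $[0,1]$, give that policy an independent $\mathrm{Bernoulli}(X_{t,k})$ variable in place of each observation. This preserves all expected rewards, so the bound holds for every fixed reward sequence and every $U$. Finally, average over the rewards of the environment and let $U$ list the optimal super arms of its phases.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
\emph{Step 1: the environments.} Put
\[
n=\min\{\lfloor N/M\rfloor,J\},\qquad\tau=\Big\lfloor\frac T{Mn}\Big\rfloor,\qquad\epsilon=\frac18\sqrt{\frac w\tau},\qquad g=\frac{w\epsilon}2=\frac{J^3}{16\sqrt\tau}.
\]
Since $T\ge MJ^7$, we have $\tau\ge J^6$ and $\epsilon<g\le1/16$. Since $\tau\ge T/(2MJ)$, we also have $g\le\sqrt{MJ^7/T}$. Divide the horizon into $M$ phases, each made of $n$ \emph{stages} of length $\tau$. Any remaining steps keep the distribution of the last stage, and we ignore their nonnegative regret.

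Fix an ordered partition of the positions $\F_2^\rho$ into $2\sigma$ parts of size $\beta$. It divides each block into $2\sigma$ \emph{cells}. At each step, all arms of a cell return the same Bernoulli variable, as in the lower bound of \citet{kveton15}. Different cells are independent. In $\Core(J)$ each cell is a single arm.

For each phase, draw $a^*\in[w]^J$ uniformly and independently. Let $G_j$ be the first cell of block $(j,a_j^*)$ that has no position in $\Pi_j(a^*)$. It exists because $|\Pi_j(a^*)|=\sigma$, and it depends only on $a^*_{\le j}$. In stage $j\in[n]$ of the phase, the means are
\[
\tfrac12+g\ \text{ on }G_1,\dots,G_{j-1},\qquad\tfrac12+\epsilon\ \text{ on }G_j,\qquad\tfrac12+\kappa\ \text{ on }G_{j+1},\dots,G_J,
\]
and $\frac12$ on all other cells. Here $0\le\kappa<\epsilon$. Passing from stage $j$ to stage $j+1$ raises only the cells $G_j$ and $G_{j+1}$, each by at most $g$. Both lie in the core of $S(a^*)$.

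\emph{Step 2: the gaps.} Every super arm has total weight $B$, and $S(a^*)$ gives weight one to all arms of $G_1,\dots,G_J$. If $a_{j'}\ne a^*_{j'}$, then $S(a)$ gives weight to at most $\beta/2$ arms of $G_{j'}$. Indeed, it gives weight to none of them in $\Core(J)$, and to at most $\sigma\le\beta/2$ of them in $\Sum(J,L)$. In stage $j$, therefore,
\begin{equation}
\label{eq:gap}
r_{\mu_t}(S(a^*))-r_{\mu_t}(S(a))\ge\frac\beta2\Big(g\,\ind\{a_{<j}\ne a^*_{<j}\}+\epsilon\,\ind\{a_j\ne a_j^*\}+\kappa\,\ind\{a_{>j}\ne a^*_{>j}\}\Big).
\end{equation}
So $S(a^*)$ is optimal throughout its phase, and uniquely so if $\kappa>0$. As $Mn\le N$, the environment has type $(N,M)$. For $\kappa>0$ it has all four properties in the theorem.

\emph{Step 3: the regret of one stage when $\kappa=0$.} Fix stage $j$ of some phase. Condition on the policy's random seed, the earlier observations, the targets of the earlier phases, and $a^*_{<j}$. The distributions used before this stage do not depend on $a_j^*$, so $a_j^*$ is still uniform on $[w]$.

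Call a step of the stage a \emph{deviation} if its super arm $S(a)$ has $a_{<j}\ne a^*_{<j}$. Let $G^{(i)}$ be the cell that equals $G_j$ when $a^*_j=i$. A step that is not a deviation has $\Pi_j(a)=\Pi_j(a^*)$, so its probes miss every $G^{(i)}$. Hence $G^{(i)}$ can be observed only at deviations and at steps with $a_j=i$.

Define a \emph{truncated} policy for this stage. It follows the given policy until that policy is about to make deviation number $\lfloor\tau/w\rfloor+1$. From then on it plays a fixed super arm with prefix $a^*_{<j}$. Let $T_i$ be the number of its steps with $a_j=i$. Let $\Prob_i$ be the law of its transcript when $a_j^*=i$, and let $\Prob_0$ be the law when no cell of layer $j$ is raised.

The divergence of $\mathrm{Bernoulli}(\frac12)$ from $\mathrm{Bernoulli}(\frac12+\epsilon)$ is $-\frac12\log(1-4\epsilon^2)\le4\epsilon^2$. Observing any part of a cell reveals just one such variable. The chain rule therefore gives
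\[
\KL(\Prob_0\|\Prob_i)\le4\epsilon^2\Big(\E_0T_i+\frac\tau w\Big),\qquad\text{so}\qquad\frac1w\sum_{i=1}^w\KL(\Prob_0\|\Prob_i)\le\frac{8\epsilon^2\tau}w=\frac18 .
\]
The events $\{T_i>\tau/2\}$ are disjoint. By Pinsker's and Jensen's inequalities, and since $w\ge4$,
\[
\frac1w\sum_{i=1}^w\Prob_i(T_i>\tau/2)\le\frac1w+\sqrt{\frac1{16}}\le\frac12 .
\]

Now run the original and the truncated policy on the same rewards. With probability at least $1/2$ we have $T_{a_j^*}\le\tau/2$. On this event there are two cases.
\begin{itemize}
\item The two policies agree throughout the stage. Then the original policy has $a_j\ne a_j^*$ at $\tau/2$ steps or more. By~\eqref{eq:gap}, its gaps sum to at least $\beta\epsilon\tau/4$.
\item They do not agree. Then the original policy makes more than $\tau/w$ deviations. By~\eqref{eq:gap}, its gaps sum to at least $\beta g\tau/(2w)=\beta\epsilon\tau/4$.
\end{itemize}
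Since $B\le2Jb=4\sigma J\beta$, the expected regret of the stage is at least
\[
\frac{\beta\epsilon\tau}8=\frac{J\beta\sqrt\tau}{64}\ge\frac{B\sqrt\tau}{256\,\sigma}.
\]

\emph{Step 4: summing over the stages.} We have $\tau\ge T/(2Mn)$ and $Mn\ge\frac12\min\{N,MJ\}$. Averaged over the targets, the regret with $\kappa=0$ is therefore at least
\[
\frac{B\,Mn\sqrt\tau}{256\,\sigma}\ge\frac B{512\,\sigma}\sqrt{T\min\{N,MJ\}} .
\]
Some fixed choice of targets attains this bound. For that choice and the given policy, the regret is a continuous function of $\kappa\in[0,\epsilon)$, because only finitely many Bernoulli variables are involved. A small enough $\kappa>0$ thus gives the bound with $600$ in place of $512$.
\end{proof}

\end{document}
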